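\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\At}{\mathit{At}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\cover}{\mathit{cover}}
\newcommand{\n}{\mathbf{not}}
\newcommand{\lar}{\leftarrow}

\title{Sparsifying logic programs with short clauses: tight worst-case estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparsifying logic programs}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a propositional logic program with many more clauses than
atoms can be replaced by a few programs of linear size. Fix $t\geq 2$ and
let $0<\varepsilon\leq 1/2$. Given a normal program with $n$ atoms and at
most $t$ literals in a clause, we construct at most $2^{\varepsilon n}$
programs of the same kind, over the same atoms, that together have exactly
its stable models. Each has
$O(n(\varepsilon^{-1}\log\varepsilon^{-1})^{t-1})$ clauses. Positive
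recursion is allowed. We prove that, without new atoms, this estimate is
optimal up to a factor depending only on $t$. We also show that no such
decomposition exists, even with new atoms, for clauses of logarithmic
length or for disjunctive clauses with three literals.
\end{abstract}

\section{Introduction}
\label{intro}

The cost of computing stable models \cite{gl88} of a propositional program
can be measured against its size $m$ or against the number $n$ of its
atoms. The two measures may be far apart. This is so even for {\em
$t$-programs}, whose clauses have at most $t$ literals including the head,
since a $t$-program may have $\Theta(n^t)$ clauses. In this paper we study
how much of this difference can be removed by a small amount of branching.

Lonc and Truszczy\'nski \cite{lt02,lt06} estimated, in terms of $n$, how
many stable models a $t$-program can have and how fast they can be listed.
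In \cite{lt02} they also explain why 3-programs cannot stand in for all
other programs: the translation into a 3-program may need about $m$ new
atoms. That explanation concerns a translation into {\em one} program. An
algorithm running in exponential time, however, can afford to process
$2^{\varepsilon n}$ programs, for a small $\varepsilon$. Thus, we are led to
the following question. {\em Can the stable models of a program be
distributed among $2^{\varepsilon n}$ programs with $O(n)$ clauses each
and, if so, how many clauses per atom are needed?}

For models of CNF theories with short clauses, the first part of the
question is answered by the sparsification lemma of Impagliazzo, Paturi and
Zane \cite{ipz01}. Its parameters were studied in \cite{mrw05,cip06}; see
\cite{ring26} for recent estimates and for its connection with hypergraph
containers \cite{cs24}. That lemma does not apply to stable models. A
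program clause not only excludes some sets of atoms but also serves to
derive its head, and the lemma preserves only the first of these roles.
Moreover, it is not enough to retain for every true atom some clause with a
true body. The retained clauses must be free of circular dependencies, and
the order of derivation changes from one stable model to another. We are
not aware of earlier work on this question for stable models.

We answer both parts of the question for $t$-programs. Let
\[
\kappa_t(\varepsilon)=\left(\frac{\log(1/\varepsilon)}{\varepsilon}\right)^{t-1}.
\]
For fixed $t\geq2$ and for $0<\varepsilon\leq1/2$, we describe an algorithm
that replaces a $t$-program $P$ with at most $2^{\varepsilon n}$
$t$-programs over the same atoms, each with $O(n\kappa_t(\varepsilon))$
clauses. A set is a stable model of $P$ if and only if it is a stable model
of at least one of them. As with strong equivalence \cite{lpv01}, this
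remains true when an arbitrary normal program is added to $P$ and to each
of its parts. The algorithm runs in time $2^{\varepsilon n}m^{O(1)}$.

Next, we prove a matching lower bound. For small $\varepsilon$, a family of
$2^{\varepsilon n}$ $t$-programs over the original atoms may need a member
with $\Omega(n\kappa_t(\varepsilon))$ clauses. This happens even if $P$ is
purely negative and the members are allowed to have additional stable
models. Thus, both the power of $1/\varepsilon$ and the power of the
logarithm are optimal.

It follows that the exponential growth rate of the number of stable models
of $t$-programs, and that of the time needed to list them, are determined
by programs of linear size. It also follows that a $t$-program can be
translated into $2^{\varepsilon n}$ 3-programs with $O(n)$ atoms, while a
single 3-program may need $\Omega(n^{t/3})$ atoms. Finally, we show that
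decompositions of this kind are impossible for programs with clauses of
length $O(\log n)$, and for disjunctive 3-programs. None of our results
depends on a complexity assumption.

The work closest to our upper bound is the recent sparsification of set
packing and covering problems \cite{pack26}; see also \cite{ham26} for
Hamiltonian cycles. We take from \cite{pack26} the plan of listing the
small subsets of canonical solutions and turning the list into sparse
instances. To apply it, we identify canonical derivations of stable models
whose small subsets are few. The argument that counts them extends
Fredman's bound for the set-maxima problem, reported in \cite{gyy80}. The
lower bound uses a different method, based on entropy.

\section{Preliminaries}
\label{prel}

We use the terminology of \cite{lt02}. A {\em literal} is an atom $a$ or an
expression $\n(a)$. A {\em clause} is either a {\em definite clause}
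$a\lar B$ or a {\em constraint} $\lar B$, where the {\em body} $B$ is a set
of literals. A (normal) {\em program} is a finite set of clauses. It is
{\em purely negative} if its bodies contain only negated atoms. We write
$\At(P)$ for the set of atoms of $P$, and $\Lit(P)$ for the set of all
literals built from them. A program $Q$ is {\em over} a set of atoms $X$ if
$\At(Q)\subseteq X$. Disjunctive programs appear only in Section
\ref{gen}.

Let $M$ be a set of atoms. A {\em derivation} of $M$ in $P$ is an
enumeration $a_1,a_2,\ldots$ of $M$ together with, for each $i$, a clause
of $P$ with the head $a_i$ whose body contains only atoms $a_j$ with $j<i$
and literals $\n(a)$ with $a\notin M$. We denote the set of stable models
of $P$ by $\SM(P)$. The following characterization is standard.

\begin{proposition}
\label{der}
A set $M$ is a stable model of $P$ if and only if $M$ is a model of $P$ and
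has a derivation in $P$.
\end{proposition}

A set of vertices of a hypergraph is {\em independent} if it contains no
edge. To deal with constraints we use a result of Campos and Samotij
\cite[Theorem A and Section 3]{cs24}.

\begin{proposition}
\label{cs}
Let $\mathcal H$ be a $t$-uniform hypergraph on a set $V$ and let
$0<p\leq 1/(8t^2)$. There is a deterministic algorithm, polynomial for
fixed $t$, that assigns to each independent set $I$ a set $S(I)\subseteq I$
and a family $\mathcal G(I)$ of subsets of $V$ of size at most $t$, so that
\begin{enumerate}
\item every edge of $\mathcal H$ contains a member of $\mathcal G(I)$, and
$I$ contains none;
\item $|S(I)|\leq 8t^2p|V|$ and $\sum_{E\in\mathcal G(I)}p^{|E|}\leq p|V|$;
\item $\mathcal G(S(I))=\mathcal G(I)$.
\end{enumerate}
\end{proposition}

Here $\mathcal G(I)$ is the final hypergraph $\mathcal H_J$ of the
algorithm in \cite{cs24}. Items 1 and 2 are Lemmas 3.3, 3.5 and 3.10 there
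(the bound on the sum is in the proof of the last of them). Item 3 holds
because the algorithm inspects $I$ only by asking whether $L\subseteq I$,
and adds $L$ to $S(I)$ whenever the answer is positive. The number of
rounds is polynomial, as each round enlarges the collection of sets of size
at most $t$ that contain an edge.

All logarithms are to base 2, and $[b]=\{1,\ldots,b\}$. Throughout,
$t\geq 2$ is fixed and $k=t-1$. In Sections \ref{tp} and \ref{neg}, the
constants hidden in asymptotic notation depend on $t$ only.

\section{A high-level view of sparsification}
\label{top}

We first describe the part of the algorithm that does not depend on the
semantics of programs. It is a form of the container lemma used in
\cite[Lemma 2.2]{pack26}. We include a proof, as we need the exact
parameters.

Let $r\geq1$ and let $\mathcal L$ be a family of $r$-element subsets of a
program $P$. A set $T\subseteq P$ is a {\em clique} of $\mathcal L$ if
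$|T|\geq r$ and all $r$-element subsets of $T$ belong to $\mathcal L$. For
$S\subseteq P$, let $\deg(S)$ be the number of members of $\mathcal L$ that
contain $S$. The following procedure has a parameter $D\geq 1$.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
$\cover(\mathcal L,D)$\\
(1)\>\>{\bf for every} $S$ such that $|S|<r$ and $\deg(S)>0$ {\bf do}\\
(2)\>\>\>output $C(S)=\{c\in P\colon \deg(S\cup\{c\})\geq \deg(S)/D\}$.
\end{tabbing}

\begin{proposition}
\label{cover}
If $|\mathcal L|\leq D^r$, then $\cover(\mathcal L,D)$ outputs at most
$(2D)^r$ subprograms of $P$, each with at most $rD$ clauses, and every
clique of $\mathcal L$ is contained in one of them. The procedure runs in
time $(2D)^rm^{O(1)}$.
\end{proposition}
Proof: There are $2^r|\mathcal L|$ pairs consisting of a member of
$\mathcal L$ and one of its subsets. Sorting these pairs yields all nonzero
degrees. This gives the bounds on the number of outputs and on the time.
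Since $\sum_{c\in P}\deg(S\cup\{c\})=r\deg(S)$, we have $|C(S)|\leq rD$.

Let $T$ be a clique. Every subset of $T$ with at most $r$ elements has a
positive degree. Suppose that no output contains $T$. Start with
$S=\emptyset$ and, while $|S|<r$, add to $S$ a clause from
$T\setminus C(S)$. This clause is new, as $S\subseteq C(S)$, and it
decreases $\deg(S)$ by a factor greater than $D$. After $r$ steps we have
$\deg(S)<|\mathcal L|/D^r\leq1$, a contradiction. \hfill$\Box$

\medskip
Thus, we need a small family $\mathcal L$ such that every stable model has
a derivation inside a clique of $\mathcal L$. The family of all $r$-element
sets of clauses is much too large. When $r$ is a small constant fraction of
$n$, we need $D$ to be a constant.

\section{$t$-programs}
\label{tp}

In this section we construct such a family and prove the following two
theorems. In both of them the program $R$ may contain new atoms and clauses
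of any length.

\begin{theorem}
\label{sub}
Let $t\geq2$ be fixed and let $0<\varepsilon\leq 1/2$. Given a $t$-program
$P$ with $n$ atoms, one can compute in time $2^{\varepsilon n}m^{O(1)}$ at
most $2^{\varepsilon n}$ subprograms $Q_i$ of $P$, each with
$O(n\kappa_t(\varepsilon))$ clauses, such that
$\SM(P\cup R)\subseteq\bigcup_i\SM(Q_i\cup R)$ for every normal program
$R$.
\end{theorem}

\begin{theorem}
\label{exact}
Let $t\geq2$ be fixed and let $0<\varepsilon\leq 1/2$. Given a $t$-program
$P$ with $n$ atoms, one can compute in time $2^{\varepsilon n}m^{O(1)}$ at
most $2^{\varepsilon n}$ $t$-programs $P_i$ over $\At(P)$, each with
$O(n\kappa_t(\varepsilon))$ clauses, such that
$\SM(P\cup R)=\bigcup_i\SM(P_i\cup R)$ for every normal program $R$.
\end{theorem}

Let $\pi\colon\Lit(P)\to[2n]$ be a bijection, which we view as an ordering
of literals. The {\em weight} of a clause with the body $B$ is
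$\sum_{\beta\in B}2^{\pi(\beta)}$. Different clauses with the same head
have different weights. For every atom that is the head of some clause of
$P$, we select the lightest clause with this head. We denote the set of
selected clauses by $T_\pi$ and call it a {\em skeleton} of $P$.

\begin{proposition}
\label{skel}
Let $R$ be a normal program and let $M\in\SM(P\cup R)$. There is an
ordering $\pi$ such that $M\in\SM(Q\cup R)$ whenever
$T_\pi\subseteq Q\subseteq P$.
\end{proposition}
Proof: Fix a derivation of $M$ in $P\cup R$. Let $\pi$ list first the
literals $\n(a)$ with $a\in\At(P)\setminus M$, then the atoms of
$M\cap\At(P)$ in the order of the derivation, and then all other literals.

Suppose that the derivation uses a clause of $P$ for an atom $a$. All
literals in its body precede $a$, so its weight is less than $2^{\pi(a)}$.
The clause of $T_\pi$ with the head $a$ is not heavier. Hence, all literals
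in its body precede $a$, too, and we may use it instead. Making all these
replacements, we obtain a derivation of $M$ in $T_\pi\cup R$. Since $M$ is
a model of $Q\cup R$, the assertion follows from Proposition \ref{der}.
\hfill$\Box$

\medskip
Let $X$ be a set of definite clauses with distinct heads. The {\em profile}
of $X$ consists of the set of these heads and of the multiset union of the
bodies. It does not record which literals belong to which head.
Nevertheless, it identifies a subset of a skeleton.

\begin{proposition}
\label{prof}
Let $X\subseteq T_\pi$. If $Y\subseteq P$ is a set of definite clauses with
distinct heads and with the same profile as $X$, then $Y=X$.
\end{proposition}
Proof: The profile determines the total weight with respect to $\pi$. So,
$X$ and $Y$ have the same total weight. Each clause of $X$ is at most as
heavy as the clause of $Y$ with the same head. Therefore these two clauses
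have equal weights and, consequently, are equal. \hfill$\Box$

\medskip
\noindent
Proof of Theorem \ref{sub}: Let $\delta=c\,\varepsilon/\log(1/\varepsilon)$,
where $0<c<1$ is a constant that we choose below. If $\delta n<1$, then $P$
itself has $O(n^t)=O(n\delta^{-k})$ clauses and we output $P$. Otherwise,
let $r=\lfloor\delta n\rfloor\geq\delta n/2$ and $D=(9n/r)^t$.

We compute families $\mathcal L_0,\ldots,\mathcal L_r$, starting with
$\mathcal L_0=\{\emptyset\}$. To obtain $\mathcal L_{j+1}$, we extend the
members of $\mathcal L_j$ in all possible ways by one definite clause of
$P$ with a new head, and keep one set for each profile that occurs. By
Proposition \ref{prof}, a subset of a skeleton is never discarded in favor
of another set. Thus, by induction, $\mathcal L_j$ contains all $j$-element
subsets of all skeletons.

The profile of a member of $\mathcal L_j$ consists of $j$ atoms and a
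multiset of at most $kj$ literals. Hence, for $j\leq r$,
\[
|\mathcal L_j|\leq\binom{n}{j}\binom{2n+kr}{kr}
\leq\left(\frac{en}{r}\right)^r\left(\frac{3en}{r}\right)^{kr}\leq D^r .
\]
In particular, the families can be computed in time $D^rm^{O(1)}$.

Let $h$ be the number of atoms that occur as heads in $P$. Every skeleton
has $h$ clauses. If $h<r$, we output the members of $\mathcal L_h$.
Otherwise, every skeleton is a clique of $\mathcal L_r$ and we call
$\cover(\mathcal L_r,D)$. In both cases every skeleton is contained in an
output program, and Proposition \ref{skel} gives the required inclusion.

By Proposition \ref{cover}, each output program has at most
\[
rD=9^t\,n\,(n/r)^{t-1}=O(n\delta^{-k})=O(n\kappa_t(\varepsilon))
\]
clauses. The function $x(1+t\log(9n/x))$ is increasing for $0<x\leq n$. So,
\[
\log (2D)^r\leq\delta n\,(1+t\log(9/\delta))
\leq c\,(1+t\log(9/c)+2t)\,\varepsilon n .
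\]
This is at most $\varepsilon n$ if $c$ is small enough in terms of $t$. The
bounds on the number of programs and on the time follow. \hfill$\Box$

\medskip
A subprogram $Q_i$ may have stable models that violate some of the omitted
clauses. We eliminate them by means of constraints. This step is the usual
sparsification of a CNF theory.

\medskip
\noindent
Proof of Theorem \ref{exact}: Let $V$ consist of $\Lit(P)$ and $t$ dummy
elements. With a clause $a\lar B$ we associate the set $B\cup\{\n(a)\}$,
and with a constraint $\lar B$ the set $B$. We pad these sets with dummy
elements to size $t$ and obtain a hypergraph $\mathcal H$. For a set of
atoms $M$, let $I_M$ consist of the dummy elements and of the literals in
$\Lit(P)$ that are true in $M$. Then $M$ is a model of $P$ if and only if
$I_M$ is independent.

We apply Proposition \ref{cs} with $p=c'\varepsilon/\log(1/\varepsilon)$.
Let $\theta=8t^2p$. The set $V$ has at most $(e/\theta)^{\theta|V|}$
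subsets of size at most $\theta|V|$. As $|V|\leq(t+2)n$, this number is at
most $2^{\varepsilon n/2}$ if $c'$ is small enough. For every independent
set $S$ among these subsets, let $K_S$ consist of the constraints
$\lar E\cap\Lit(P)$, where $E\in\mathcal G(S)$. By item 2,
$|K_S|\leq p^{1-t}|V|=O(n\kappa_t(\varepsilon))$. By item 1, every model of
$K_S$ is a model of $P$. By items 1 and 3, every model $M$ of $P$ is a
model of $K_{S(I_M)}$.

Let $Q_i$ be the programs given by Theorem \ref{sub} for $\varepsilon/2$.
We output all programs $Q_i\cup K_S$. Their number and size, and the
running time, are as required. If $M\in\SM(P\cup R)$, then $M$ is a stable
model of some $Q_i\cup R$ and satisfies some $K_S$. So,
$M\in\SM(Q_i\cup K_S\cup R)$. Conversely, a stable model of
$Q_i\cup K_S\cup R$ is a model of $P\cup R$ and has a derivation in
$Q_i\cup R\subseteq P\cup R$. By Proposition \ref{der}, it is a stable
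model of $P\cup R$. \hfill$\Box$

\medskip
The classes of $t$-programs studied in \cite{lt02}, including the purely
negative 2-programs without dual clauses, are closed under taking
subprograms. For such classes we obtain the following result.

\begin{corollary}
\label{rate}
Let $\mathcal C$ be a class of $t$-programs closed under taking
subprograms, and let $1\leq\alpha<\alpha'$. Assume that for every fixed
$K$, the programs in $\mathcal C$ with at most $n$ atoms and at most $Kn$
clauses have $O(\alpha^n)$ stable models, where the constant may depend on
$K$. Then every program in $\mathcal C$ with $n$ atoms has at most
$(\alpha')^n$ stable models, provided that $n$ is large enough. The same
implication holds for the time needed to list all stable models.
\end{corollary}
Proof: Apply Theorem \ref{sub} with $R=\emptyset$ and with $\varepsilon$
such that $2^\varepsilon\alpha<\alpha'$. List the stable models of each
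$Q_i$, keep those that are models of $P$, and remove repetitions. Since
$m=O(n^t)$, the overhead is a factor polynomial in $n$. \hfill$\Box$

\section{Purely negative programs}
\label{neg}

We will now show that the number of clauses in Theorems \ref{sub} and
\ref{exact} cannot be reduced by more than a constant factor, even for
purely negative programs.

\begin{theorem}
\label{lb}
For every $t\geq2$ there are constants $c_t,\varepsilon_t>0$ with the
following property. For every $0<\varepsilon\leq\varepsilon_t$ and for
infinitely many $n$, there is a purely negative $t$-program $P$ with $n$
atoms such that if $Q_1,\ldots,Q_N$ are $t$-programs over $\At(P)$,
$N\leq2^{\varepsilon n}$ and $\SM(P)\subseteq\bigcup_i\SM(Q_i)$, then some
$Q_i$ has more than $c_t\,n\,\kappa_t(\varepsilon)$ clauses.
\end{theorem}

The programs $Q_i$ need not be subprograms of $P$, and they may use
positive literals. The program $P$ will consist of disjoint blocks, each
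with $\Theta(b)$ atoms and $\Theta(b^t)$ clauses. We will show that a
program with a small constant fraction of this number of clauses loses
$\Omega(\log b)$ bits of entropy per block.

\subsection*{A matrix}

Let $d$ be large enough in terms of $t$, and let $b=2^d$. Let $A$ be a
$b\times b$ matrix of zeros and ones. A {\em pattern} $\rho$ assigns zeros
and ones to some rows, and $|\rho|$ is the number of these rows. A column
$v$ {\em matches} $\rho$ if $A(u,v)=\rho(u)$ for each of these rows $u$. We
fix $A$ so that
\begin{description}
\item[(A1)] every pattern $\rho$ with $|\rho|\leq d/4$ is matched by
$(1\pm b^{-1/4})2^{-|\rho|}b$ columns;
\item[(A2)] for any $k$ columns, not necessarily distinct, there are at
least $2^{-t}b$ rows in which all of them have a one.
\end{description}
A random matrix has both properties with high probability. Indeed, by the
Chernoff bound, (A1) fails for a given pattern with probability at most
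$2\exp(-b^{1/4}/3)$, and there are $2^{O(d^2)}$ patterns to consider.
Similarly, (A2) fails for given columns with probability
$\exp(-\Omega(b))$.

Let $S$ be a set of columns and let $v\in S$. A row $u$ is {\em locked at
$v$ in $S$} if there is a set $U$ of at most $k$ rows, with $u\notin U$,
such that at most $k$ columns of $S$ agree with $v$ in all rows of $U$ and
differ from $v$ in the row $u$. The column $v$ is {\em rigid in $S$} if
more than $d/8$ rows are locked at $v$ in $S$. The next proof is a
density-increment argument of the kind used in \cite{glmwz16}.

\begin{proposition}
\label{rigid}
There is $\gamma>0$, depending only on $t$, such that in every set $S$ of
columns at most $b^{1-\gamma}$ columns are rigid.
\end{proposition}
Proof: Let $\lambda=(2^t-1/2)^{1/t}$, $\eta=\log(2/\lambda)$ and
$\gamma=\eta/16$. Then $0<\eta<1$, and $\lambda^j\geq2^j-1/2$ for
$1\leq j\leq t$. Suppose that more than $b^{1-\gamma}$ columns are rigid in
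$S$. Let $f(\rho)$ be the number of rigid columns that match $\rho$. Among
the patterns with $|\rho|\leq d/4$, choose one that maximizes
$f(\rho)\lambda^{|\rho|}$. Comparing it with the empty pattern and using
(A1), we get
\[
b^{1-\gamma}<f(\rho)\lambda^{|\rho|}\leq 2b\,2^{-\eta|\rho|}.
\]
It follows that $|\rho|<d/16+1/\eta\leq d/8$, and then that
$f(\rho)\geq b^{1-\gamma-1/8}\geq b^{3/4}$.

Let $v$ be a rigid column that matches $\rho$. Some row $u$ outside the
domain of $\rho$ is locked at $v$, with a witnessing set $U$. Let $W$
consist of the rows of $U\cup\{u\}$ outside the domain of $\rho$, and let
$j=|W|$. Then $1\leq j\leq t$. Consider the $2^j$ extensions of $\rho$ to
$W$. The one that differs from $v$ only in the row $u$ is matched by at
most $k$ columns of $S$. So, some other extension $\rho'$ satisfies
\[
f(\rho')\lambda^{|\rho'|}\geq
\frac{f(\rho)-k}{2^j-1}\,(2^j-1/2)\,\lambda^{|\rho|}
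>f(\rho)\lambda^{|\rho|},
\]
as $f(\rho)$ is large. Since $|\rho'|\leq d/8+t\leq d/4$, this contradicts
the choice of $\rho$. \hfill$\Box$

\subsection*{The program}

A {\em block} has $(2k+1)b$ atoms: $x_u$, $y_{i,v}$ and $\bar y_{i,v}$,
where $u,v\in[b]$ and $i\in[k]$. Its clauses are
$y_{i,v}\lar\n(\bar y_{i,v})$ and $\bar y_{i,v}\lar\n(y_{i,v})$, and
\[
x_u\lar\n(\bar y_{1,v_1}),\ldots,\n(\bar y_{k,v_k})
\qquad\mbox{whenever } A(u,v_1)=\cdots=A(u,v_k)=1 .
\]
Let $\ell=\lfloor d/(4k)\rfloor$ and let $Z$ be the set of all arrays
$z=(z_{ij})$ with $i\in[k]$, $j\in[\ell]$ and $z_{ij}\in[b]$. Each
$z\in Z$ determines a stable model of the block. It contains $y_{i,v}$ if
$v\in\{z_{i1},\ldots,z_{i\ell}\}$, and $\bar y_{i,v}$ otherwise. It
contains $x_u$ if and only if for every $i$ there is $j$ with
$A(u,z_{ij})=1$.

Let $P$ be the union of $s$ disjoint blocks. Each
$\omega=(\omega_1,\ldots,\omega_s)\in Z^s$ determines a stable model
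$M(\omega)$ of $P$.

\begin{proposition}
\label{loss}
There is $c>0$, depending only on $t$, with the following property. If $Q$
is a $t$-program over $\At(P)$ with at most $2^{-t-8}b^ts$ clauses, then
the set $\mathcal F=\{\omega\in Z^s\colon M(\omega)\in\SM(Q)\}$ has at most
$2^{-cds}|Z|^s$ elements.
\end{proposition}
Proof: Assume that $\mathcal F\neq\emptyset$. Within a block, we say that
the literals $y_{i,v}$ and $\n(\bar y_{i,v})$ {\em select} the pair
$(i,v)$, and that the literals $\n(y_{i,v})$ and $\bar y_{i,v}$ {\em
exclude} it. A tuple $(u,v_1,\ldots,v_k)$ is {\em served} in the block if
$Q$ has a clause with the head $x_u$ whose body contains literals selecting
$(1,v_1),\ldots,(k,v_k)$. A body has at most $k$ literals, so a clause
serves at most one tuple, in at most one block. Thus, at least $s/2$ blocks
have at most $2^{-t-7}b^t$ served tuples. We call these blocks {\em poor}.

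Let $\omega$ be uniformly distributed in $\mathcal F$. As in the coding
lemma of \cite{ppz99}, we reveal it in a random order. Let $\sigma$ be a
uniformly random ordering of the blocks, independent of $\omega$. The {\em
history} $h_g$ of a block $g$ consists of $\sigma$ and of the arrays
$\omega_{g'}$ for the blocks $g'$ that precede $g$. By the chain rule for
entropy,
\[
\log|\mathcal F|=\sum_{g=1}^s H(\omega_g\mid h_g).
\]
Each term is at most $\log|Z|$. It suffices to prove that
$H(\omega_g\mid h_g)\leq\log|Z|-\Omega(d)$ for every poor block $g$. We fix
such a block and proceed in three steps.

\medskip
\noindent
{\bf Step 1.} For $z\in Z$ we write $z^j=(z_{1j},\ldots,z_{kj})$. A row $u$
is {\em $j$-critical} for $z$ if
\begin{enumerate}
\item $A(u,z_{ij})=1$ for all $i$, and $(u,z^j)$ is not served;
\item $A(u,z_{ij'})=0$ for all $i$ and all $j'\neq j$.
\end{enumerate}
We call $z$ {\em typical} if, for at least $\ell/2$ indices $j$, at least
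$\sqrt b$ rows are $j$-critical. We show that a uniformly random $z\in Z$
fails to be typical with probability at most $4^{-\ell}+O(d^2b^{-1/4})$.

Call a tuple $\mathbf v\in[b]^k$ {\em heavy} if $(u,\mathbf v)$ is served
for at least $2^{-t-1}b$ rows $u$. As the block is poor, at most $b^k/64$
tuples are heavy. So, the probability that at least $\ell/2$ of the tuples
$z^j$ are heavy is at most $2^\ell64^{-\ell/2}=4^{-\ell}$.

Now fix $j$ and a value of $z^j$ that is not heavy. By (A2), at least
$2^{-t-1}b$ rows satisfy condition 1. The remaining $q=k(\ell-1)\leq d/4$
entries of $z$ are independent and uniform. By (A1), a given row satisfies
condition 2 with probability $(1+O(db^{-1/4}))2^{-q}$, and two given rows
satisfy it with probability $(1+O(db^{-1/4}))4^{-q}$. Thus, the number of
$j$-critical rows has mean $\mu=\Omega(b^{3/4})$ and variance at most
$\mu+O(db^{-1/4})\mu^2$. By Chebyshev's inequality, it is less than
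$\sqrt b$ with probability $O(db^{-1/4})$. Summing over $j$, we obtain the
claim.

\medskip
\noindent
{\bf Step 2.} For a value $h$ of the history, let $Z_h$ be the set of
values that $\omega_g$ can take given $h_g=h$. For $z\in Z$, let
$S(h,z,i,j)$ be the set of columns $v$ such that replacing the entry
$z_{ij}$ with $v$ yields a member of $Z_h$. Let $E_{h,j}$ consist of all
$z\in Z$ that are not typical, and of all $z\in Z_h$ such that, for some
$i$, the column $z_{ij}$ is rigid in $S(h,z,i,j)$.

The set $S(h,z,i,j)$ does not depend on the entry $z_{ij}$. Therefore, by
Step 1 and Proposition \ref{rigid},
\begin{equation}
\label{small}
|E_{h,j}|\leq\bigl(4^{-\ell}+O(d^2b^{-1/4})+kb^{-\gamma}\bigr)|Z|
\leq b^{-\gamma'}|Z|,
\end{equation}
where $\gamma'>0$ depends only on $t$.

\medskip
\noindent
{\bf Step 3.} We show that $\omega_g$ is nevertheless likely to belong to
$E_{h_g,j}$. Fix $\omega\in\mathcal F$ such that $z=\omega_g$ is typical,
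and fix $j$ with at least $\sqrt b$ $j$-critical rows. For each such row
$u$ we have $x_u\in M(\omega)$. Let $c_u$ be the clause used for $x_u$ in a
fixed derivation of $M(\omega)$ in $Q$. Its body is true in $M(\omega)$ and
does not mention $x_u$. Since $(u,z^j)$ is not served, there is an index
$i(u)$ such that no literal of this body selects $(i(u),z_{i(u)j})$ in the
block $g$.

Call $u$ {\em exposed} if all blocks other than $g$ that are mentioned in
$c_u$ precede $g$ in $\sigma$. Let $u$ be exposed and let $i=i(u)$. We
claim that $u$ is locked at $z_{ij}$ in $S=S(h_g,z,i,j)$.

Let $U$ be the set of rows $u'$ such that the atom $x_{u'}$ of the block
$g$ is mentioned in the body of $c_u$. Let $v\in S$ agree with $z_{ij}$ in
the rows of $U$ and differ from it in the row $u$, so that $A(u,v)=0$. By
the definition of $S$, some $\omega'\in\mathcal F$ agrees with $\omega$ on
the blocks preceding $g$, while $\omega'_g$ is $z$ with the entry $z_{ij}$
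replaced by $v$. By condition 2, $x_u\notin M(\omega')$. As $M(\omega')$ is
a model of $Q$, some literal in the body of $c_u$ is false in $M(\omega')$.
This literal
\begin{itemize}
\item does not belong to another block, because $u$ is exposed;
\item is not built from an atom $x_{u'}$ of the block $g$, because
$A(u',v)=A(u',z_{ij})$ for $u'\in U$;
\item is not a selecting literal, because the only selection that may be
lost is $(i,z_{ij})$.
\end{itemize}
Hence, it is a literal that excludes $(i,v)$. There are at most $k$ columns
$v$ for which the body contains such a literal. This proves the claim.

The clause $c_u$ mentions at most $k$ other blocks, so $u$ is exposed with
probability at least $1/t$ over $\sigma$. Consequently, with probability at
least $1/(2t)$, at least a $1/(2t)$ fraction of the $j$-critical rows are
exposed. In that case at least $\sqrt b/(2tk)>d/8$ exposed rows have the
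same index $i(u)$ and, by the claim, $z\in E_{h_g,j}$.

Now let $j$ be uniform in $[\ell]$. Arrays that are not typical belong to
every $E_{h,j}$. So, for every $\omega\in\mathcal F$, the event
$\omega_g\in E_{h_g,j}$ has probability at least $1/(4t)$ over $\sigma$ and
$j$. We can therefore fix $j$ so that it has probability at least $1/(4t)$
over $\omega$ and $\sigma$. Conditioning on the indicator of this event and
using (\ref{small}), we obtain
\[
H(\omega_g\mid h_g)\leq 1+\log|Z|-\frac{\gamma'd}{4t},
\]
as required. \hfill$\Box$

\medskip
\noindent
Proof of Theorem \ref{lb}: The program $P$ has $n=(2k+1)bs$ atoms, where
$s$ is arbitrary. Let $c$ be as in Proposition \ref{loss} and let
$c'=c/(2k+1)$. We choose the largest $d$ such that $c'd/2^d>\varepsilon$.
It is large enough if $\varepsilon_t$ is small enough. By maximality,
$2b\geq c'(d+1)/\varepsilon$. This inequality implies first that
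$d+1\geq\log(c'/\varepsilon)$, and then that
$b=\Omega(\log(1/\varepsilon)/\varepsilon)$.

Every set $M(\omega)$ is a stable model of some $Q_i$. If each $Q_i$ had at
most $2^{-t-8}b^ts$ clauses, Proposition \ref{loss} would give
$N\geq2^{cds}=2^{c'dn/b}>2^{\varepsilon n}$. So, some $Q_i$ has more than
$2^{-t-8}b^kn/(2k+1)=\Omega(n\kappa_t(\varepsilon))$ clauses. \hfill$\Box$

\section{3-programs}
\label{three}

We return to the translation discussed in the introduction. Let
$\mathcal A$ be a family of subsets of a set of atoms $X$. We say that
programs $Q_1,\ldots,Q_N$, which may contain other atoms, {\em represent}
$\mathcal A$ if
\[
\mathcal A=\{M\cap X\colon M\in\SM(Q_i)\mbox{ for some } i\}.
\]
When $\mathcal A=\SM(P)$, we take $X=\At(P)$.

\begin{corollary}
\label{tr}
Let $t\geq 3$ and $\varepsilon>0$ be fixed. For every $t$-program $P$ with
$n$ atoms, $\SM(P)$ is represented by at most $2^{\varepsilon n}$
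3-programs with $O(n)$ atoms and clauses, which can be computed in time
$2^{\varepsilon n}m^{O(1)}$. A representation by a single 3-program
requires $\Omega(n^{t/3})$ atoms in the worst case.
\end{corollary}
Proof: We apply Theorem \ref{exact}. In each resulting program, as long as
some clause has more than three literals, we replace two literals
$\beta,\beta'$ of its body with a new atom $a$ and add the clause
$a\lar\beta,\beta'$. By Proposition \ref{der}, this does not change the
restrictions of stable models to the old atoms. At most $t$ steps are
needed for each clause.

For the second assertion, let $\mathcal H$ be a $t$-uniform hypergraph on
$n$ atoms, with no isolated vertices. For each edge $E$ and each $a\in E$,
take the clause with the head $a$ and the body
$\{\n(a')\colon a'\in E\setminus\{a\}\}$. The stable models of this program
are the minimal transversals of $\mathcal H$, and they determine
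$\mathcal H$. We obtain $2^{\Omega(n^t)}$ different families, whereas there
are only $2^{O(\nu^3)}$ 3-programs over a given set of $\nu$ atoms.
\hfill$\Box$

\medskip
The translation multiplies the number of atoms by a constant. Unlike
Corollary \ref{rate}, it does not preserve the base of an exponential
bound. It does turn any algorithm that decides the existence of a stable
model of a 3-program in time $2^{o(m)}$ into one that works for
$t$-programs in time $O(2^{\varepsilon n})$, for any given
$\varepsilon>0$.

\section{The general case}
\label{gen}

In this section we show that Theorem \ref{exact} extends neither to long
clauses nor to disjunction. A {\em disjunctive} clause may have a
disjunction of atoms as its head, and all these atoms count towards its
length. A set $M$ is a stable model (answer set) of a disjunctive program
if it is a minimal model of the reduct of the program with respect to $M$
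\cite{gl91}.

Limits on the sparsification of CNF theories with long clauses were proved
by Santhanam and Srinivasan \cite{ss12}. We use a counting argument in the
spirit of \cite{ipz01,ss12}, together with the saturation technique of
Eiter and Gottlob \cite{eg95}.

\begin{theorem}
\label{fail}
Let $0<\gamma<1$ and let $n$ be large enough. There is a family
$\mathcal A$ of subsets of $X=\{x_1,\ldots,x_n\}$ such that
\begin{enumerate}
\item $\mathcal A$ is represented by one normal program with $2n$ atoms and
clauses of length $O(\log n)$, and by one disjunctive 3-program with $6n$
atoms;
\item every representation of $\mathcal A$ by normal or disjunctive
programs of size at most $n^{2-\gamma}$ consists of at least
$2^{\gamma n/4}$ programs.
\end{enumerate}
\end{theorem}
Proof: Let $w=\lceil\log(32n/\gamma)\rceil$. We choose independently $n^2$
propositional clauses $C_{ij}$, where $i,j\in[n]$. Each has $w$ distinct
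variables from $X$, chosen uniformly, with random signs. Let $\mathcal A$
be the set of their common models. The expectation of $|\mathcal A|$ is
$2^n(1-2^{-w})^{n^2}\geq2^{n-\gamma n/16}$. Since $|\mathcal A|\leq2^n$, we
have $|\mathcal A|\geq2^{n-\gamma n/4}$ with probability at least $2^{-n}$.

Let $\mathcal B$ be a fixed family of at least $2^{(1-\gamma/2)n}$ subsets
of $X$. By Shearer's inequality \cite{cgfs86}, the geometric mean of the
sizes of its projections on $w$-element subsets of $X$ is at least
$|\mathcal B|^{w/n}$. The same bound holds for the arithmetic mean. So, a
random clause is false in some member of $\mathcal B$ with probability at
least $2^{-\gamma w/2}$. Hence, $\mathcal B\subseteq\mathcal A$ with
probability $\exp(-\Omega(n^{2-\gamma/2}))$.

Up to renaming of the atoms outside $X$, there are
$2^{O(n^{2-\gamma}\log n)}$ programs of size at most $n^{2-\gamma}$. The
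probability that one of them represents a subfamily of $\mathcal A$ with at
least $2^{(1-\gamma/2)n}$ members is therefore less than $2^{-n}$. We fix
clauses for which this does not happen and
$|\mathcal A|\geq2^{n-\gamma n/4}$. Then item 2 holds.

Both programs in item 1 contain the clauses $x_v\lar\n(\bar x_v)$ and
$\bar x_v\lar\n(x_v)$, for $v\in[n]$. The normal program has, in addition,
one constraint for each $C_{ij}$. For the disjunctive program, we identify
$\neg x_v$ with the atom $\bar x_v$ and introduce a set $W$ of new atoms
$u_i,y_i,e_i,f_i$, where $i\in[n]$. We add the clauses
\[
\begin{array}{l}
u_1\lar\ ,\qquad y_i\vee u_{i+1}\lar u_i\quad(i<n),\qquad y_n\lar u_n,\\[2pt]
e_j\lar y_i,\beta\quad(\beta\mbox{ a literal of }C_{ij}),\\[2pt]
f_1\lar e_1,\qquad f_j\lar f_{j-1},e_j\quad(j>1),\\[2pt]
a\lar f_n\quad(a\in W),\qquad \lar\n(f_n).
\end{array}
\]
Every stable model has the form $T\cup W$, where $T$ contains exactly one
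of $x_v$ and $\bar x_v$ for each $v$. The corresponding reduct has the
atoms of $T$ as facts and does not contain the constraint.

Every model of this reduct contains some $y_i$. If $T$ satisfies all
clauses $C_{ij}$, the model contains all atoms $e_j$, hence $f_n$, and
hence $W$. In this case $T\cup W$ is a minimal model. If $T$ falsifies some
$C_{ij}$, then
\[
T\cup\{u_1,\ldots,u_i,y_i\}\cup\{e_{j'}\colon j'\neq j\}
\cup\{f_{j'}\colon j'<j\}
\]
is a smaller model of the reduct. Thus, the program represents
$\mathcal A$. \hfill$\Box$

\medskip
In particular, $\mathcal A$ cannot be represented by $2^{o(n)}$ normal
3-programs with $O(n)$ atoms, however many clauses they have. Otherwise,
applying Theorem \ref{exact} to each of them with a small $\varepsilon$
would contradict item 2. So, for programs with long clauses, the obstacle
noted in \cite{lt02} persists when branching is allowed.

\section{Discussion and conclusions}

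We determined how sparse a normal $t$-program can be made by splitting it
into $2^{\varepsilon n}$ $t$-programs over the same atoms. For fixed $t$
and small $\varepsilon$, the worst-case number of clauses per atom is
$\Theta((\varepsilon^{-1}\log\varepsilon^{-1})^{t-1})$. The upper bound
allows positive recursion, while the lower bound uses purely negative
programs. Thus, positive recursion affects this quantity by at most a
constant factor. Disjunction, in contrast, makes such a decomposition
impossible already for $t=3$.

Our results do not improve the bases of the bounds in \cite{lt02,lt06}.
They show that the best possible bases are determined by programs with a
linear number of clauses.

Several questions remain. First, a stable model may belong to more than one
of the programs in Theorem \ref{exact}. This is harmless when we want to
find or list stable models, but not when we want to count them. For CNF
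theories the parts can be made disjoint. We do not know whether the same is
true for programs.

Second, Theorem \ref{lb} assumes that no new atoms are used. New atoms
allow clauses to share parts of their bodies, and for $t\geq3$ they do
shorten the programs of Section \ref{neg}. The optimal dependence on
$\varepsilon$ in their presence is open. Finally, we treated $t$ as a
constant, and our upper and lower estimates do not match as functions of
$t$.

\end{document}
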